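# A Short Proof of Disentanglement from Rotational Equivariance via Step Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zhou show that perfect cluster-dependent rotational equivariance disentangles the variations induced by data augmentations. The substantial step in their proof is that each learned angle is linear in the latent displacement. For continuous augmentations, they split off a periodic remainder and eliminate it by two separate arguments, one of which uses Kronecker's density theorem. We replace this analysis with subtraction and division with remainder. Steps with a constant angular increment are closed under positive differences, so they can be made arbitrarily small, and dividing a displacement by such steps gives linearity. From this lemma we derive weak and strong disentanglement for discrete, continuous, composite, and anchored augmentations. The proof is self-contained and uses only basic facts about continuity. It also replaces the two original conditions on the steps by a single weaker one, which is sharp for linearity.

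## 1 Introduction

A representation is disentangled when different factors of variation occupy different parts of the feature space (Higgins et al., 2018). Equivariant self-supervised methods pursue such structure by prescribing how features respond to augmentations. In the CRED model of Liu & Zhou (n.d.), hereafter LZ, each augmentation family rotates its own feature plane, and a network predicts the angle.

The main theorem of LZ states that perfect equivariance forces disentanglement when the augmentations cover the data sufficiently well. It consists of their Propositions 2–5, which are made precise and proved in their Appendices D.4–D.8. The difficulty is that equivariance is imposed only at training points. An angle function $g$ is therefore known to satisfy $g(x+r)=g(x)+g(r)$ only modulo $2\pi$, only on a bounded interval, and possibly for only two steps $r$.

LZ choose a slope $c$ and study the remainder $g(x)-cx$. They must then show that different steps give the same slope and that the remainder vanishes. We work with $g$ itself and obtain the slope as a limit in the last line, so neither task arises.

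This paper makes the following contributions:

- We prove linearity without an auxiliary periodic function, a comparison of slopes, or a density theorem (Lemma 1).
- We deduce the whole disentanglement theorem, assuming none of the lemmas of LZ (Propositions 1–4).
- We give one condition on the steps that includes both conditions of LZ, and show that linearity can fail without it (Remark 1).

## 2 Related Work

CARE (Gupta et al., 2024) represents augmentations by orthogonal maps shared across samples, and LZ introduce cluster-dependent rotations in prescribed planes. The model and the theorem studied here are due to LZ. We also retain three of their ideas: comparing two routes to the same point, inducting over a discrete grid, and multiplying rotations along a chain. Ahuja et al. (2022) likewise deduce affine identification from constant feature increments, under an analyticity assumption.

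Rigidity under incommensurable steps is classical. Montel (1937) treats difference equations on the line, Fine & Wilf (1965) treat periodic sequences and functions that agree on an interval, and Alonso & Rosenblueth (1999/2000) treat measurable functions with two periods on an interval. Lemma 1 belongs to this family, and its two devices are borrowed. Subtracting one period from another is the standard Euclidean argument for the periodicity lemma on words (see Lothaire, 2002, Chapter 8). Division with remainder is the textbook way to show that a continuous function with arbitrarily small periods is constant. Our simplification comes from applying both devices directly to the increments of the learned angle. None of the cited results is used in our proofs.

## 3 Preliminaries

Observations are $\varphi(z)$, where $\varphi$ is invertible and $z=(s,u)$. Augmentations preserve the **cluster** $u$ and change the **style** $s=(s_1,\dots,s_m)$. Each $s_j$ is either a real number (non-cyclic) or a real number modulo a period (cyclic). Given the feature extractor $f$ and the orthogonal alignment map $H_u$ of cluster $u$, write

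$$H_u f(\varphi(z))=\big(h_1(z),\dots,h_m(z),h_{\rm res}(z)\big).$$

We regard each planar block $h_j(z)$ as a complex number. The symbol $\equiv$ denotes congruence modulo $2\pi$, and $\mathbf e_j$ is the $j$-th standard basis vector of $\mathbb R^m$.

**Calls.** A *call* $z\xrightarrow{v}z'$ is one application of an augmentation to a training point $z$. Its displacement $v\in\mathbb R^m$ satisfies $s'=s+v$, with cyclic coordinates reduced modulo their periods. The endpoint $z'$ need not be a training point. The model assigns each call an angle vector $\theta\in\mathbb R^m$.

**Assumption 1** (Perfect Equivariance). *Every $h_j$ is nonzero at every training point, and every call considered satisfies*

$$h_j(z')=e^{i\theta_j}h_j(z)\quad(1\le j\le m),\qquad h_{\rm res}(z')=h_{\rm res}(z).$$

**Orthogonal Augmentations.** The family $a_j$ with parameter $t$ has displacement $q_j(t)\mathbf e_j$, where $q_j$ is strictly monotonic. It rotates plane $j$ by an angle that depends only on $t$. We write this angle as a function $g_j$ of the displacement $q_j(t)$, with values in $(-2\pi,2\pi)$. A *basic call* applies a subset of these families. Thus $\theta_j=g_j(v_j)$ if $a_j$ is applied, and $\theta_j=v_j=0$ if it is omitted. A family need not be available at every training point.

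A pair $(v,w)$ is *witnessed* if there are basic calls

$$z_0\xrightarrow{v}z_1,\qquad z_1\xrightarrow{w}z_2,\qquad z_0\xrightarrow{v+w}z_2 .$$

**Assumption 2** (Coverage). *One of the following holds.*

- **(D) Discrete case.** *Zero coordinates are realized by omitting a family, and we set $g_j(0)=0$. There are steps $\delta_j>0$ with $g_j(\delta_j)\ne0$. Every basic displacement can be generated from $0,\delta_1\mathbf e_1,\dots,\delta_m\mathbf e_m$ by repeating this rule: if $(v,w)$ is witnessed and two entries of $(v,w,v+w)$ have been generated, generate the third.*
- **(C) Continuous case.** *Each $g_j$ is continuous and not identically zero on the displacement range $[-M_j,M_j]$. There is a set $S_j\subseteq(0,M_j]$, not contained in $\delta\mathbb Z$ for any $\delta>0$, such that calls of $a_j$ witness $(r\mathbf e_j,x\mathbf e_j)$ for all $r\in S_j$ and $x\in[-M_j,M_j-r]$.*

LZ take $S_j$ to be either two steps with irrational ratio or a sequence $\{r/n:n\ge1\}$. Both choices satisfy (C).

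**Paths.** A *path* is a finite walk along basic calls, each traversed forward or backward. Its displacement is the correspondingly signed sum of the displacements of its calls.

**Disentanglement.** Under Assumption 1, $f$ is *weakly disentangled* on a collection of calls if each $\theta_j$ is congruent to one fixed, strictly monotonic function of $v_j$, and block $j$ is unchanged whenever $v_j=0$. It is *strongly disentangled* in component $j$ on a subset of a cluster if, in addition, the values of $s_j$ there correspond one-to-one to the directions of $h_j$. For a non-cyclic component, the angle from some fixed reference direction must also be a single-valued, strictly monotonic function of $s_j$.

## 4 Linearity via Step Subtraction

The following lemma handles the continuous case.

**Lemma 1** (Linearity). *Let $g:[-M,M]\to(-2\pi,2\pi)$ be continuous, and let $S\subseteq(0,M]$ not be contained in $\delta\mathbb Z$ for any $\delta>0$. Suppose that*

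$$g(x+r)\equiv g(x)+g(r)\qquad\text{for all } r\in S,\ x\in[-M,M-r]. \tag{1}$$

*Then $g(x)=cx$ for a constant $c$.*

The proof is in Appendix A.1. Subtraction produces arbitrarily small steps $r$ over which $g$ has a constant increment. Division with remainder then shows that every quotient $g(x)/x$ is the limit of $g(r)/r$ along these steps.

Table 1 compares this proof with that of LZ and with two routes that can be assembled from classical results. Both routes start from the $r$-periodic function $g(x)-xg(r)/r$. The first shows that a second step is also a period and applies the Fine–Wilf theorem. The second extends the function to the line and shows that its nonconstant Fourier modes vanish.

**Table 1:** Ingredients used to prove linearity in the continuous case.

| Route | Periodic remainder | Separate proof that slopes agree | Two kinds of step sets treated separately | External theorem |
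|---|---|---|---|---|
| LZ (Lemmas 3–4, Corollary 1) | yes | yes | yes | Kronecker |
| Two-period theorem | yes | yes | yes | Fine–Wilf |
| Fourier series | yes | no | no | Fourier uniqueness |
| Lemma 1 | no | no | no | none |

## 5 Theoretical Results

We now state the disentanglement theorem in four parts. Appendices A.2–A.5 contain the proofs, and Appendix A.6 matches the statements with those of LZ.

### 5.1 Disentanglement under Orthogonal Augmentations

**Proposition 1** (Weak Disentanglement). *Under Assumptions 1 and 2, there are nonzero constants $c_1,\dots,c_m$, common to all clusters, such that every basic call satisfies*

$$\theta_j\equiv c_jv_j\qquad(1\le j\le m), \tag{2}$$

*with equality in case (C). Hence $f$ is weakly disentangled on basic calls, and the rotation induced by $a_j(t)$ has the strictly monotonic angle $c_jq_j(t)$. Every path from $z$ to $z'$ with displacement $v$ satisfies*

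$$h_j(z')=e^{ic_jv_j}h_j(z),\qquad h_{\rm res}(z')=h_{\rm res}(z), \tag{3}$$

*and the rotations $e^{ic_jv_j}$ depend only on the endpoints.*

To read a component from its block, it remains to control how far the block travels around the circle.

**Proposition 2** (Strong Disentanglement). *Under Assumptions 1 and 2, let $\Omega$ be a nonempty set of training points in one cluster, any two of which are joined by a path. In (a) and (b), suppose that $s_j$ is given real values on $\Omega$ and that the paths can be chosen with $v_j=s_j'-s_j$. This is automatic for a non-cyclic component.*

*(a) If these values lie in $[\alpha,\beta]$ and $|c_j|(\beta-\alpha)<2\pi$, there is a fixed $B\in\mathbb C\setminus\{0\}$ with*

$$\operatorname{Arg}\frac{h_j(z)}{B}=c_j\Big(s_j-\frac{\alpha+\beta}{2}\Big)\qquad(z\in\Omega). \tag{4}$$

*Thus $f$ is strongly disentangled in component $j$ on $\Omega$. Moreover, the angle from $h_j(z)$ to $h_j(z')$ equals $c_j(s_j'-s_j)$ when measured in $[0,2\pi)$ if this number is nonnegative, and in $[-2\pi,0)$ otherwise.*

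*(b) Suppose that $s_j$ has period $p$, that its values fill $[\alpha,\alpha+p)$, and that the direction of $h_j$ returns continuously to its initial value over this period. If $|c_j|p<4\pi$, then $c_jp=\pm2\pi$.*

*(c) If $s_j$ has period $p$ and $c_jp=\pm2\pi$, then $f$ is strongly disentangled in component $j$ on $\Omega$.*

### 5.2 Disentanglement under Complex Augmentations

A composite call may change several components, and both its displacement and its predicted angles may depend on the sample. We say that a call is *covered* if some path has the same starting point, endpoint, and displacement in $\mathbb R^m$.

**Proposition 3** (Composite Augmentations). *Under Assumptions 1 and 2, every covered call satisfies (2), with equality whenever $|\theta_j|\le\pi$ and $|c_jv_j|<\pi$. Hence $f$ is weakly disentangled on covered calls. Equation (3) and Proposition 2 remain valid when paths may also use covered calls.*

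A composite augmentation can also supply a component that has no family of its own.

**Proposition 4** (Anchored Augmentations). *Let $a_1,\dots,a_{m-1}$ be orthogonal families and let $\tilde a$ be a further augmentation. Suppose that, on an anchor set $F$, $\tilde a(t)$ has displacement $q_m(t)\mathbf e_m$ with $q_m$ strictly monotonic, and predicted angle vector $g_m(q_m(t))\mathbf e_m$ with $|g_m|<2\pi$. Suppose that Assumptions 1 and 2(C) hold when these anchor calls are counted as the calls of $a_m$. Then $g_m(x)=c_mx$ with $c_m\neq0$, and all conclusions of Proposition 3 hold for the covered calls of $\tilde a$, on or off $F$.*

## 6 Limitations and Future Directions

As in LZ, perfect equivariance and coverage are hypotheses. We do not address their separate results on the existence of zero-loss solutions and on parallel cluster configurations, or their Lipschitz estimates. None of these is needed to deduce disentanglement from the hypotheses. The mathematical simplification lies in Lemma 1, while the other steps condense arguments of LZ. An extension to approximate equivariance would have to control the errors that accumulate under repeated subtraction.

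## 7 Conclusion

Subtraction and division with remainder suffice to show that the learned angles of CRED are linear in continuous displacements. Together with the discrete induction and the multiplication of rotations along paths, this proves weak and strong disentanglement for orthogonal, composite, and anchored augmentations.

## References

Kartik Ahuja, Jason Hartford, and Yoshua Bengio. Weakly supervised representation learning with sparse perturbations. *Advances in Neural Information Processing Systems*, 35, 2022.

Alberto Alonso and Javier F. Rosenblueth. Twice periodic measurable functions. *Real Analysis Exchange*, 25(1):387–388, 1999/2000.

N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

Sharut Gupta, Joshua Robinson, Derek Lim, Soledad Villar, and Stefanie Jegelka. Structuring representation geometry with rotationally equivariant contrastive learning. In *International Conference on Learning Representations*, 2024.

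Irina Higgins, David Amos, David Pfau, Sebastien Racaniere, Loic Matthey, Danilo Rezende, and Alexander Lerchner. Towards a definition of disentangled representations. *arXiv preprint arXiv:1812.02230*, 2018.

Junbing Liu and Zhiming Zhou. Self-supervised disentanglement via cluster-dependent subspace rotational equivariance. Manuscript, n.d.

M. Lothaire. *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.

Paul Montel. Sur quelques extensions d'un théorème de Jacobi. *Prace Matematyczno-Fizyczne*, 44(1):315–329, 1937.

## A Theoretical Analysis and Proofs

### A.1 Proof of Lemma 1

*Proof.* The set $S$ is nonempty, and setting $x=0$ in (1) gives $g(0)\equiv0$, hence $g(0)=0$. Call $r\in(0,M]$ *exact* if

$$g(x+r)=g(x)+g(r)\qquad\text{for all }x\in[-M,M-r].$$

Every $r\in S$ is exact, because $g(x+r)-g(x)-g(r)$ is continuous in $x$, takes values in $2\pi\mathbb Z$, and vanishes at $x=0$.

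*(i) Subtraction.* If $r<r'$ are exact, then so is $r'-r$. Indeed, let $x$ and $x+r'-r$ lie in $[-M,M]$. Pass from the first to the second through $x+r'$ if $x\le0$, and through $x-r$ if $x>0$. The intermediate point lies in $[-M,M]$, so

$$g(x+r'-r)-g(x)=g(r')-g(r).$$

Taking $x=0$ shows that the right side equals $g(r'-r)$.

It follows that there are arbitrarily small exact steps. Given an exact $r$, choose an element of $S\setminus r\mathbb Z$ and subtract $r$ from it until the result $r''$ lies in $(0,r)$. Both $r''$ and $r-r''$ are exact, and one of them is at most $r/2$.

*(ii) Division.* Fix a nonzero $x\in[-M,M]$. For an exact $r$, write $x=nr+\rho$ with $n\in\mathbb Z$ and $0\le\rho<r$. Walking from $\rho$ to $x$ in steps of length $r$ stays in $[-M,M]$ and gives $g(x)=ng(r)+g(\rho)$. Therefore

$$\Big|g(x)-x\,\frac{g(r)}{r}\Big|=\Big|g(\rho)-\frac{\rho}{r}\,g(r)\Big|\le|g(\rho)|+|g(r)|.$$

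As $r\to0$ through exact steps, the right side tends to $0$. Thus $g(x)/x=\lim g(r)/r$, which does not depend on $x$. □

**Remark 1** (Sharpness). Suppose that $S\subseteq\delta\mathbb Z\cap(0,M]$. For a small $\varepsilon>0$, define

$$\gamma(x)=\varepsilon\Big(x+\frac{\delta}{4\pi}\sin\frac{2\pi x}{\delta}\Big).$$

Take one component with training values $\{0\}\cup S$, translations in $[-M,M]$, the block $h_1=\omega e^{i\gamma(s_1)}$ with $0<\omega<1$, a constant residual, and $g_1=\gamma$ on $[-M,M]$. Since $\gamma(r+x)=\gamma(r)+\gamma(x)$ for $r\in\delta\mathbb Z$, Assumption 1 holds. All pairs required in (C) are witnessed from the training value $0$. Yet $g_1$ is strictly increasing and not linear, so the condition on $S$ cannot be weakened if linearity is to follow.

### A.2 Proof of Proposition 1

*Proof.* For a witnessed pair $(v,w)$, compute $h_j(z_2)$ along the two routes and cancel $h_j(z_0)\ne0$. This gives

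$$g_j(v_j+w_j)\equiv g_j(v_j)+g_j(w_j) \tag{5}$$

for every $j$ in case (D), and for the family being called in case (C).

In case (C), (5) is hypothesis (1) for $g_j$ and $S_j$. Lemma 1 gives $g_j(x)=c_jx$, and $c_j\ne0$ because $g_j$ is not identically zero.

In case (D), set $c_j=g_j(\delta_j)/\delta_j\ne0$. The congruences $g_j(v_j)\equiv c_jv_j$ hold for $v=0,\delta_1\mathbf e_1,\dots,\delta_m\mathbf e_m$. By (5), they pass from any two entries of a witnessed triple $(v,w,v+w)$ to the third. They therefore hold for every basic displacement.

Omitted families have $\theta_j=v_j=0$, so (2) follows in both cases. The function $x\mapsto c_jx$ is strictly monotonic and vanishes at $0$, which gives weak disentanglement.

A basic call with displacement $w$ now multiplies $h_j$ by $e^{ic_jw_j}$ when traversed forward and by the inverse when traversed backward. It preserves $h_{\rm res}$. Multiplying along a path gives (3), and $e^{ic_jv_j}=h_j(z')/h_j(z)$ depends only on the endpoints. □

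### A.3 Proof of Proposition 2

*Proof.* Fix $z^*\in\Omega$ and put $A=e^{-ic_js_j^*}h_j(z^*)\neq0$. Applying (3) to a path from $z^*$ to $z$ gives

$$h_j(z)=Ae^{ic_js_j}\qquad(z\in\Omega). \tag{6}$$

In (a) and (b), this uses $v_j=s_j-s_j^*$. In (c), these two numbers differ by a multiple of $p$, which does not affect the exponential.

*(a)* Let $\mu=(\alpha+\beta)/2$ and $B=Ae^{ic_j\mu}$. Then $h_j(z)/B=e^{ic_j(s_j-\mu)}$ and $|c_j(s_j-\mu)|<\pi$, which proves (4). Next, $c_j(s_j'-s_j)$ is an argument of $h_j(z')/h_j(z)$ and has absolute value below $2\pi$. It is therefore the unique argument in the stated half-open interval.

*(b)* Letting $s_j\uparrow\alpha+p$ in (6) gives $e^{ic_jp}=1$. Since $0<|c_j|p<4\pi$, we obtain $c_jp=\pm2\pi$.

*(c)* The map $s_j\mapsto e^{\pm2\pi is_j/p}$ is a bijection from $\mathbb R/p\mathbb Z$ to the unit circle, so (6) gives the claim. □

**Remark 2** (Post-processing). The direction of $B$ is the midpoint of the arc that corresponds to $[\alpha,\beta]$ under (6). LZ's Corollary 2 assumes that the largest observed gap is the complement of this arc. Their post-processing then selects the direction of $B$ and returns (4).

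### A.4 Proof of Proposition 3

*Proof.* Apply Assumption 1 to the call and (3) to a path that covers it:

$$e^{i\theta_j}h_j(z)=h_j(z')=e^{ic_jv_j}h_j(z).$$

Cancelling $h_j(z)$ gives (2). Under the stated bounds, $|\theta_j-c_jv_j|<2\pi$, so the congruence is an equality. Finally, a covered call within a walk can be replaced by its covering path without changing the endpoints or the displacement. Thus (3) and Proposition 2 extend to such walks. □

### A.5 Proof of Proposition 4

*Proof.* The restriction of $\tilde a$ to $F$ is an orthogonal family $a_m$ in the sense of Section 3, since a family need not be available at every training point. Apply Propositions 1 and 3 to $a_1,\dots,a_m$. □

### A.6 Correspondence with the Original Statements

The hypotheses of LZ imply ours as follows.

- Their conditions E1 and E3 give Assumption 1, and their angle range $[-\pi,\pi]$ lies within ours.
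- Their conditions E2, R1, and R2 give (D) when the basic calls are those indexed by their set $\mathcal D$. Each triple used to build $\mathcal D$ has all three entries in $\mathcal D$, so this restriction loses no needed witness.
- The hypotheses of their Lemma 3 and either case of their Corollary 1 give (C). Their variables $s$ and $d$ are our $r$ and $x+r$.
- Each edge of their chains is a forward call followed by a backward call, except for a possible terminal forward call. Their chains are therefore paths.
- Their condition S2 gives the path hypothesis of Proposition 2. The chain conditions in their Propositions 9 and 10 say that the composite call is covered.

Some of their intermediate statements take (2) or (3) as a hypothesis. For these, the proofs above apply from the corresponding equation onward.

**Table 2:** Location of each part of the original theorem.

| Statement in LZ | Full version in LZ | Proved here in |
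|---|---|---|
| Proposition 2 | Lemma 2, Corollary 1, Propositions 7a and 7b | Proposition 1 |
| Proposition 3 | Proposition 8 | Proposition 2(a) |
| Post-processing and cyclic components | Corollaries 2 and 3 | Remark 2, Proposition 2(b, c), Equation (6) |
| Proposition 4 | Proposition 9, Corollary 4 | Proposition 3 |
| Proposition 5 | Proposition 10, Corollary 4 | Proposition 4 |
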